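# Limits of nonidentical gains in static consensus of passifiable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static consensus of $N$ identical passifiable linear agents on a weighted digraph with a directed spanning tree is considered. Junussov's sufficient condition bounds from below the real parts of the nonzero eigenvalues of the Laplace matrix scaled by the agents' gains. The largest factor by which nonidentical gains can reduce the total gain required by this condition is found to be $(1+o(1))N^2/(2\pi^2)$. The directed cycle is asymptotically extremal. The answer is the same when gains are measured by their Euclidean norm or their maximum. Among digraphs whose slowest mode is real, the largest factor for the total gain has order $N^2/\log N$. In large networks, a saving of order $N^2$ is shown to force a nontrivial Jordan block or exponentially ill-conditioned eigenvectors.

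## 1 Introduction

Consensus of identical linear agents under static coupling depends on the position of the Laplace spectrum relative to a region of the complex plane [3]. For passifiable agents [2] this region contains a half-plane. Junussov [1] obtained the sufficient condition $r(KL)>\varkappa_0$. Here $L$ is the Laplace matrix, $K$ is the diagonal matrix of gains, $r$ is the least real part of a nonzero eigenvalue, and $\varkappa_0$ depends only on the agent.

The work [1] studies the boundary of the resulting gain region and its point nearest to the origin. In a three node example this point has nonidentical gains, and $KL$ has a Jordan block there. This raises the question of how much closer to the origin such a point can be than the boundary point with identical gains.

For symmetric $L$ the answer is simple. The matrix $KL$ has the spectrum of $L^{1/2}KL^{1/2}$, so lowering a gain never increases $r(KL)$. Digraphs have no such monotonicity.

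Unequal couplings have often been used to improve synchronization. Examples are degree-dependent node weights [4], nondiagonalizable optimal networks [5, 7], asymmetric weights on lattices [6], and weakening of selected arcs [8]. These works construct good weights or compute local sensitivities. No earlier bound on the benefit of node gains that holds for all digraphs is known to the author.

In this paper the asymptotically exact bound is obtained. For every weighted digraph with a directed spanning tree and all positive gains,

$$
r(KL)\le(1+o(1))\,\frac{N^2}{2\pi^2}\cdot\frac{k_1+\dots+k_N}{N}\cdot r(L),
$$

where $o(1)$ depends only on $N$ (Theorem 2). The unit weighted cycle shows that the constant cannot be reduced. For exponentially unstable agents the bound extends, with a constant depending on the agent, to all gains that achieve consensus.

Digraphs with a real slowest mode come within a logarithm of this bound, but no closer (Theorem 1 and Section 4.2). The same example shows that the arithmetic mean of the gains cannot be replaced by a power mean of lower order. Finally, the Jordan block observed in [1] is shown to persist, in a quantitative form, in every large network whose saving has order $N^2$ (Theorem 3).

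## 2 Theoretical study

### 2.1 Preliminaries and notations

#### 2.1.1 Notations

Throughout, $N\ge2$, logarithms are natural, $\mathfrak i^2=-1$, and $\mathbf 1$ is the vector of ones. For vectors, $\|\cdot\|$ is the maximum norm. For matrices it is the induced norm, that is, the largest absolute row sum. Inequalities between vectors or matrices are entrywise.

#### 2.1.2 Terms of graph theory

An arc $(i,j)$ of weight $w_{ij}>0$ means that $j$ is a neighbour of $i$. The Laplace matrix acts by $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$.

Suppose that the digraph has a directed spanning tree. Then zero is a simple eigenvalue of $L$, and the other eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ have positive real parts. Put

$$
r(L)=\min_j\operatorname{Re}\lambda_j,\qquad m(L)=\min_j|\lambda_j|,\qquad T(L)=\sum_j\lambda_j^{-1}.
$$

Thus $r(L)\le m(L)$. The slowest mode is called *real* if $r(L)=m(L)$. The positive number $T(L)$ is Kemeny's constant [9].

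Let $v=v(L)$ satisfy $v^{\mathsf T}L=0$ and $v^{\mathsf T}\mathbf 1=1$. Put $\Pi=\mathbf 1v^{\mathsf T}$ and

$$
Z=Z(L)=\int_0^\infty(e^{-tL}-\Pi)\,dt .
$$

Then $LZ=ZL=I-\Pi$, $Z\Pi=\Pi Z=0$ and $\operatorname{tr}Z=T(L)$.

For a set $S$ of vertices, let $f_S=f_S(L)$ be the minor obtained by deleting the rows and columns in $S$. We write $f_a$ and $f_{ab}$ for sets of one and two vertices. The matrix forest theorems [10, 11] give three facts:

- $f_S\ge0$;
- $v_a=f_a/\sum_bf_b$;
- every entry of $\operatorname{adj}(sI+L)$ is a polynomial in $s$ with nonnegative coefficients.

For $D=\operatorname{diag}(d_1,\dots,d_N)$, expansion of the determinant gives

$$
\det(L+D)=\sum_{S\ne\emptyset}f_S\prod_{i\in S}d_i,\qquad\text{hence}\qquad T(L)=\frac{\sum_{a<b}f_{ab}}{\sum_af_a}. \tag{1}
$$

#### 2.1.3 Two auxiliary lemmas

In this subsection the digraph is strongly connected. Then $v>0$, and every proper principal submatrix of $L$ has a nonnegative inverse.

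For a nonzero diagonal matrix $D\ge0$ put $G=G(D)=(L+D)^{-1}$. Consider the Markov chain with generator $-L$, killed at rate $d_l$ in state $l$. The entry $G_{ij}$ is the expected time that this chain spends at $j$ when started at $i$. Therefore the entries of $G$ do not increase with $D$, and $0\le G_{ij}\le G_{jj}$. From $L\mathbf 1=0$ and $v^{\mathsf T}L=0$ we also have

$$
GD\mathbf 1=\mathbf 1,\qquad v^{\mathsf T}DG=v^{\mathsf T}. \tag{2}
$$

**Lemma 1.** *The functions*

$$
\Phi(D)=\sum_id_iG_{ii}(D),\qquad \Psi(D)=\frac{\det(L+D)^2}{\det(L+2D)}
$$

*are nondecreasing in every $d_j$.*

*Proof.* By (2),

$$
\frac{\partial\Phi}{\partial d_j}=G_{jj}-\sum_iG_{ji}d_iG_{ij}\ge G_{jj}\Big(1-\sum_iG_{ji}d_i\Big)=0 .
$$

Also $\partial\log\Psi/\partial d_j=2G_{jj}(D)-2G_{jj}(2D)\ge0$. ∎

A *mode* is a pair $(\lambda,z)$ such that

$$
Lz=\lambda z,\qquad \lambda=\alpha+\mathfrak i\omega\ne0,\qquad \omega\ge0,\qquad \|z\|=1 .
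$$

Every mode satisfies $v^{\mathsf T}z=0$. We associate with it the numbers

$$
P=\sum_iv_i|z_i|,\qquad \xi_i=v_i|z_i|/P .
$$

**Lemma 2.** *Every mode satisfies $|\lambda|\,T(L)\ge1$ and $P\ge1-\alpha T(L)$.*

*Proof.* Let $L^{(j)}$ be $L$ without row and column $j$, and put $H_{ij}=(Z_{jj}-Z_{ij})/v_j$. The relation $LZ=I-\Pi$ gives $(H_{ij})_{i\ne j}=(L^{(j)})^{-1}\mathbf 1$. Since $Z\mathbf 1=0$, we have $\sum_jv_jH_{ij}=T(L)$.

Let a real vector $u$ satisfy $Lu\le\beta\mathbf 1$. Applying the nonnegative matrix $(L^{(j)})^{-1}$ gives $u_i-u_j\le\beta H_{ij}$. Averaging over $j$ with weights $v_j$, we obtain

$$
u_i-v^{\mathsf T}u\le\beta\,T(L).
$$

Multiply $z$ by a unimodular constant so that $z_i=1$ for some $i$. The choice $u=\operatorname{Re}z$, $\beta=|\lambda|$ gives the first claim.

For the second, take $u_l=|z_l|$. If $z_l\ne0$, then

$$
(Lu)_l\le\operatorname{Re}\big(\bar z_l(Lz)_l\big)/|z_l|=\alpha u_l\le\alpha .
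$$

If $z_l=0$, then $(Lu)_l\le0$. So $\beta=\alpha$ is admissible. ∎

### 2.2 Problem statement and assumptions

Consider $N$ agents with scalar inputs and positive gains $k_i$:

$$
\dot x_i=Ax_i+Bu_i,\qquad y_i=C^{\mathsf T}x_i,\qquad u_i=-k_i\,g^{\mathsf T}\sum_jw_{ij}(y_i-y_j). \tag{3}
$$

Consensus means that $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. Put $K=\operatorname{diag}(k_1,\dots,k_N)$. The assumptions follow [1].

**A1)** *The function $W(s)=g^{\mathsf T}C^{\mathsf T}(sI-A)^{-1}B$ is hyper-minimum-phase: the polynomial $W(s)\det(sI-A)$ is Hurwitz, has positive coefficients, and has degree one less than the order of $A$. The number $\varkappa_0=\sup_{\omega\in\mathbb R}\{-\operatorname{Re}W(\mathfrak i\omega)^{-1}\}$ is positive.*

**A2)** *The digraph has a directed spanning tree.*

The sign in A1 is the one that gives $\varkappa_0=1$ for the double integrator $W(s)=(s+1)/s^2$ of [1].

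Two results of [1] are used. Their proofs apply to arbitrary positive weights. Under A2, consensus holds if and only if $A-\mu Bg^{\mathsf T}C^{\mathsf T}$ is Hurwitz for every nonzero eigenvalue $\mu$ of $KL$. Under A1 and A2, it holds throughout the region

$$
\mathcal K_r=\{(k_1,\dots,k_N):\ r(KL)>\varkappa_0\}.
$$

Let the cost of a gain vector be its power mean

$$
\bar k_p=\Big(\frac1N\sum_ik_i^p\Big)^{1/p},\qquad \bar k_\infty=\max_ik_i .
$$

The ray through $(k_1,\dots,k_N)$ enters $\mathcal K_r$ at cost $\varkappa_0\bar k_p/r(KL)$. The ray of identical gains enters it at cost $\varkappa_0/r(L)$. The ratio of the second cost to the first,

$$
\sigma_p(L,K)=\frac{r(KL)}{\bar k_p\,r(L)},
$$

will be called the *saving*. The case $p=2$ corresponds to the distance from the origin used in [1], and $p=1$ corresponds to the total gain. The problem is to find the largest saving on $N$ nodes.

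Under A2, the spectra of $L$ and $KL$ and the corresponding matrices $Z$ depend continuously on the weights. Adding an arbitrarily small positive number to every $w_{ij}$, $i\ne j$, makes the digraph strongly connected. Strong connectivity may therefore be assumed in the proofs of the upper bounds and of Theorem 3.

### 2.3 Non-oscillating modes

**Lemma 3.** *Let $M$ be the Laplace matrix of a strongly connected digraph, and let $m(M)\ge1$. Then for all $a\ne b$*

$$
f_{ab}(M)\le\frac{1000\,N}{\log N}\,\big(f_a(M)+f_b(M)\big).
$$

*Proof.* In this proof $v,\Pi,Z,f_S,\Psi$ refer to $M$, whose nonzero eigenvalues are denoted by $\mu_j$. Put $f=\sum_if_i$ and $\theta=f_{ab}/(f_a+f_b)$.

*Case 1: $v_a+v_b\ge N^{-1/4}$.* Let $s=N^{-1/2}$. Let $D$ have entries $s$ at $a$ and $b$, and zeros elsewhere. By (1),

$$
\Psi(D)=\frac{s(f_a+f_b)}2\cdot\frac{(1+s\theta)^2}{1+2s\theta}\ge\frac{sf}2\,(v_a+v_b)\,\frac{s\theta}2 .
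$$

Since $|\mu_j|\ge1$ and $\operatorname{Re}\mu_j>0$,

$$
\Psi(sI)=\frac{sf}2\prod_j\Big(1+\frac{(s/\mu_j)^2}{1+2s/\mu_j}\Big)\le\frac{sf}2\,(1+s^2)^{N-1}\le\frac{sf}2\,e .
$$

Lemma 1 gives $\Psi(D)\le\Psi(sI)$. Hence $\theta\le2eN^{3/4}$, which implies the claim.

*Case 2: $v_a+v_b<N^{-1/4}$.* For $|s|<1$,

$$
R(s):=s(sI+M)^{-1}=\Pi+\sum_{n\ge1}(-1)^{n-1}s^nZ^n . \tag{4}
$$

Apply Jacobi's identity for complementary minors to the $\{a,b\}$ minor of $(sI+M)^{-1}$, and let $s\to0$. This gives

$$
f_{ab}/f=v_b(Z_{aa}-Z_{ba})+v_a(Z_{bb}-Z_{ab}).
$$

So $\theta$ is a convex combination of the two differences. By symmetry it suffices to bound $Z_{aa}-Z_{ba}$.

Put $\Delta(s)=\prod_j(s+\mu_j)$, so that $R(s)=\operatorname{adj}(sI+M)/\Delta(s)$. The entries of the adjugate have nonnegative coefficients, and each of its rows sums to $\Delta(s)$. Hence for complex $|s|\le1/2$

$$
\|R(s)\|\le\frac{\Delta(|s|)}{|\Delta(s)|}\le\Big(\frac{1+|s|}{1-|s|}\Big)^{N-1}\le e^{3N|s|}.
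$$

Cauchy's estimate for (4) on the circle $|s|=n/(3N)$ yields

$$
\|Z^n\|\le(9N/n)^n,\qquad 1\le n\le N. \tag{5}
$$

In particular $Z_{aa}-Z_{ba}\le18N$, which is enough for $N<700$.

Let $N\ge700$. Fix $n=\lceil\log N\rceil$ and $s=n/(54N)$, and write $R=R(s)$. The matrix $R$ is stochastic, $R\Pi=\Pi R=\Pi$, and $R-\Pi=sZ(I-R)$. All these matrices commute, so (5) gives

$$
\|R^n-\Pi\|\le(2s)^n\|Z^n\|\le3^{-n}\le1/N .
$$

Therefore $\|R^t-\Pi\|\le N^{-\lfloor t/n\rfloor}$ for integers $t\ge n$. The sum of these norms is at most $n/(N-1)\le1$.

Summing $R^t-\Pi=sZ(R^{t-1}-R^t)$ over $t\ge1$ gives $sZ=\sum_{t\ge1}(R^t-\Pi)$. Consequently

$$
s(Z_{aa}-Z_{ba})\le2+\sum_{t=1}^{n-1}(R^t)_{aa}. \tag{6}
$$

For $1\le t<n$ put $l=\lceil n/t\rceil\le2n/t$. Since $R\ge0$ and $N\ge700$,

$$
\big((R^t)_{aa}\big)^l\le(R^{tl})_{aa}\le v_a+1/N\le2N^{-1/4}\le e^{-n/8}.
$$

Thus $(R^t)_{aa}\le e^{-t/16}$, and the right side of (6) is at most $18$. It follows that $Z_{aa}-Z_{ba}\le972N/\log N$. ∎

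**Theorem 1.** *Let A2 hold. Then for all positive gains*

$$
\frac1{m(L)}\le T(L)\le\frac{1000\,N^2}{\log N}\cdot\frac{\bar k_1}{m(KL)}. \tag{7}
$$

*In particular, if the slowest mode of $L$ is real, then $\sigma_1(L,K)\le1000N^2/\log N$.*

*Proof.* The first inequality follows from Lemma 2. For the second, scale $K$ so that $M=KL$ has $m(M)=1$. We have $f_S(L)=f_S(M)\prod_{i\in S}k_i/\det K$. By (1) and Lemma 3,

$$
T(L)=\frac{\sum_{a<b}k_ak_bf_{ab}(M)}{\sum_ak_af_a(M)}\le\frac{1000\,N}{\log N}\sum_bk_b . \qquad∎
$$

### 2.4 Oscillating modes

By Theorem 1, a saving of order $N^2$ requires a mode of $L$ with $\alpha T(L)$ small. Two properties of modes are needed to treat this case. The first says that a weakly damped mode must be spread over many nodes.

**Lemma 4.** *Every mode of a strongly connected digraph satisfies*

$$
\alpha\ge\pi\omega\sum_i\xi_i^2 .
$$

*Proof.* We may assume $\omega>0$. The complex numbers $e_i=v_iz_i$ sum to zero. Number the nodes so that the nonzero $e_i$ have nondecreasing arguments. Then the points $q_0=0$, $q_i=e_1+\dots+e_i$ run counterclockwise around a convex polygon of perimeter $P$. Let $\Omega$ be its area.

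Put $\varphi(\zeta)=\max_j\operatorname{Im}(\bar q_j\zeta)$. The polygon lies to the left of each of its edges, so

$$
\varphi(z_i)=\operatorname{Im}(\bar q_iz_i)=\operatorname{Im}(\bar q_{i-1}z_i).
$$

Hence

$$
\operatorname{Im}\big(\bar q_{i-1}(Lz)_i\big)\ge\sum_jw_{ij}\big(\varphi(z_i)-\varphi(z_j)\big).
$$

Multiply by $v_i$ and sum over $i$. The right side vanishes because $v^{\mathsf T}L=0$. We obtain

$$
\operatorname{Im}\Big(\lambda\sum_i\bar q_{i-1}e_i\Big)\ge0 .
$$

Now $2\operatorname{Re}(\bar q_{i-1}e_i)=|q_i|^2-|q_{i-1}|^2-|e_i|^2$, and the imaginary parts sum to twice the area. Therefore

$$
\sum_i\bar q_{i-1}e_i=-\frac12\sum_i|e_i|^2+2\mathfrak i\,\Omega .
$$

This gives $4\alpha\Omega\ge\omega\sum_i|e_i|^2$. The isoperimetric inequality $4\pi\Omega\le P^2$ completes the proof. ∎

*Remark.* For $N\ge3$, the isoperimetric inequality for $N$-gons allows $\pi$ to be replaced by $N\tan(\pi/N)$. Since $\sum_i\xi_i^2\ge1/N$, this version refines the Dmitriev–Dynkin bound $\alpha\ge\omega\tan(\pi/N)$ [12].

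The second property concerns the Markov chain. When $\alpha T(L)$ is small, the chain nearly rotates with period $2\pi/\omega$. The time that it spends at a node then comes in bursts, at most about one per period.

**Lemma 5.** *Consider a sequence of strongly connected digraphs, of any sizes, with modes such that $\alpha T(L)\to0$. Then the following hold.*

1. *$\alpha/\omega\to0$ and $P\to1$.*
2. *The measure that places mass $v_i$ at $z_i$ converges weakly to the uniform distribution on the unit circle.*
3. *For every fixed $b>0$, uniformly in $i$,*

$$
\omega\,G_{ii}(b\omega I)\ge(2\pi-o(1))\,v_i .
$$

*Proof.* Lemma 2 gives $\alpha/|\lambda|\le\alpha T(L)$ and $1-P\le\alpha T(L)$. This proves item 1. Scale $L$ so that $\omega=1$. Then $\alpha\to0$.

Let $X_t$ be the stationary Markov chain with generator $-L$. The process $Y_t=e^{\lambda t}z_{X_t}$ is a martingale, and

$$
\mathbb E|Y_t-Y_0|^2=\mathbb E|Y_t|^2-\mathbb E|Y_0|^2\le e^{2\alpha t}-1 .
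$$

By Doob's inequality, for each fixed $t$,

$$
\sup_{0\le u\le t}\big|e^{\mathfrak iu}z_{X_u}-z_{X_0}\big|\to0\quad\text{in probability}. \tag{8}
$$

By (8) and stationarity, every weak limit of the laws of $z_{X_0}$ is invariant under rotations. It is supported on the unit circle, because $|z_i|\le1$ and $P\to1$. This proves item 2.

For item 3, choose an arbitrary node $i$ in each digraph, and let $\tau$ be the first time at which the chain is at $i$. It suffices to consider subsequences along which $z_i$ converges to some $\zeta$.

Fix $t$ and $\eta>0$. By (8), outside an event of vanishing probability, $\tau\le t$ implies that $z_{X_0}$ lies within distance $\eta$ of the arc $\{e^{\mathfrak iu}\zeta:0\le u\le t\}$. The uniform distribution on the circle gives this arc mass at most $t/(2\pi)$. Using item 2 and letting $\eta\to0$, we obtain

$$
\limsup\mathbb P(\tau\le t)\le\frac t{2\pi}.
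$$

The reverse Fatou lemma now gives

$$
\limsup\mathbb E\,e^{-b\tau}=\limsup\int_0^\infty be^{-bt}\,\mathbb P(\tau\le t)\,dt\le\frac1{2\pi b}.
$$

Finally, by stationarity and the strong Markov property,

$$
\frac{v_i}b=\int_0^\infty e^{-bt}\,\mathbb P(X_t=i)\,dt=\mathbb E\,e^{-b\tau}\cdot G_{ii}(bI).
$$

Item 3 follows. ∎

### 2.5 Largest saving and Gain Region

Denote by $\Gamma_N$ the supremum of

$$
\frac{m(KL)}{\bar k_1\,r(L)}
$$

over all weighted digraphs on $N$ nodes satisfying A2 and all positive gains. Lemma 4 gives $m(L)\le(1+N/\pi)\,r(L)$, so $\Gamma_N$ is finite by Theorem 1.

**Theorem 2.** *As $N\to\infty$,*

$$
\Gamma_N=(1+o(1))\,\frac{N^2}{2\pi^2}.
$$

*For every $1\le p\le\infty$, the supremum of the saving over the same digraphs and gains satisfies*

$$
\frac1{2\sin^2(\pi/N)}\le\sup_{L,K}\sigma_p(L,K)\le\Gamma_N , \tag{9}
$$

*and hence has the same asymptotics.*

*Proof.* The right inequality in (9) holds because $r\le m$ and $\bar k_1\le\bar k_p$. The left one is given by the cycle in Section 4.1. It remains to bound $\Gamma_N$ from above.

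We may scale $K$ and $L$ separately. So consider any sequence of strongly connected digraphs and gains with $N\to\infty$ and

$$
\bar k_1=1,\qquad m(KL)\ge1,\qquad N^2r(L)\ \text{bounded}. \tag{10}
$$

It suffices to show that $\liminf N^2r(L)\ge2\pi^2$.

Take a mode of $L$ with $\alpha=r(L)$. By (7), $\alpha T(L)=O(1/\log N)$, so Lemma 5 applies. Put

$$
\nu=N\sum_i\xi_i^2,\qquad \gamma_i=\min\{\nu/k_i,\ 3\}.
$$

For each $i$,

$$
\gamma_i\xi_i+\frac{k_i}N+\frac{N\xi_i^2}\nu\ge3\xi_i .
$$

This is obvious if $\gamma_i=3$. Otherwise it is the inequality of arithmetic and geometric means. Summing over $i$ gives $\sum_i\gamma_i\xi_i\ge1$. Since $v_i\ge P\xi_i$,

$$
\sum_i\gamma_iv_i\ge P=1-o(1). \tag{11}
$$

Fix $b>0$ and put

$$
D=b\omega\operatorname{diag}(\gamma_1,\dots,\gamma_N),\qquad s=b\omega\nu .
$$

The definition of $\gamma_i$ and Lemma 4 give

$$
D\le3b\omega I,\qquad D\le sK^{-1},\qquad s\le bN\alpha/\pi . \tag{12}
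$$

We estimate $\Phi(D)$ from both sides. By (12), item 3 of Lemma 5 and (11),

$$
\Phi(D)\ge b\sum_i\gamma_i\,\omega\,G_{ii}(3b\omega I)\ge2\pi b-o(1).
$$

By (12) and Lemma 1,

$$
\Phi(D)\le\Phi(sK^{-1})=\operatorname{tr}\big(s(sI+KL)^{-1}\big).
$$

Let $\mu_j$ be the nonzero eigenvalues of $KL$. The two estimates give

$$
2\pi b-o(1)\le1+\sum_j\frac s{s+\mu_j}. \tag{13}
$$

Since $|s+\mu_j|\ge1$, the right side is at most $1+Ns\le1+bN^2\alpha/\pi$. Hence

$$
\liminf N^2\alpha\ge2\pi^2-\pi/b .
$$

The number $b$ was arbitrary, which concludes the proof. ∎

Because $\Gamma_N$ is defined through $m(KL)$, the theorem also covers gains outside $\mathcal K_r$.

**Corollary.** *Let A1 and A2 hold, and let $A$ have an eigenvalue with positive real part. Put*

$$
\rho=\inf\{|\mu|:\ \mu\in\mathbb C,\ A-\mu Bg^{\mathsf T}C^{\mathsf T}\text{ is Hurwitz}\}.
$$

*If gains $k_1,\dots,k_N$ achieve consensus in (3), then so does every identical gain*

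$$
k>\frac{\varkappa_0}\rho\,\Gamma_N\,\bar k_1 .
$$

*Proof.* By continuity of eigenvalues, $\rho>0$. Consensus implies $m(KL)\ge\rho$, so $r(L)\ge\rho/(\Gamma_N\bar k_1)$. Thus $k\,r(L)>\varkappa_0$. ∎

For the agent $\dot x=x+u$ with $y=x$ and $g=1$, we have $\rho=\varkappa_0=1$, and $\mathcal K_r$ is the exact consensus region. For this agent the factor in the Corollary is asymptotically exact.

## 3 Networks with large saving

Theorem 2 limits the size of the saving. The next theorem describes the matrix $KL$ when the saving has the largest possible order.

**Theorem 3.** *Let A2 hold.*

*(a) For every $c>0$ there is $N_0$ with the following property. If $N\ge N_0$ and $\sigma_1(L,K)\ge cN^2$, then*

$$
\big\|e^{-tKL}-\mathbf 1v(KL)^{\mathsf T}\big\|>\frac12\qquad\text{for }\ 0\le t\le\frac{cN}{400\,r(KL)}. \tag{14}
$$

*Consequently, either $KL$ is not diagonalizable, or every matrix $S$ that diagonalizes it satisfies $\|S\|\,\|S^{-1}\|\ge\frac12e^{cN/400}$.*

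*(b) If $N\to\infty$ and $\sigma_1(L,K)/N^2\to1/(2\pi^2)$, then the nonzero eigenvalues $\mu_j$ of $KL$ satisfy*

$$
\sum_j\Big|1-\frac{r(KL)}{\mu_j}\Big|^2=o(N).
$$

*Thus all but $o(N)$ of them equal $(1+o(1))\,r(KL)$.*

*Proof.* Normalize so that $\bar k_1=r(KL)=1$. For both parts it suffices to consider an arbitrary sequence with $N\to\infty$ that satisfies the hypothesis. Then (10) holds, and we keep the notation of the preceding proof. In particular $v=v(L)$ and $G=(L+D)^{-1}$. Put $Z'=Z(KL)$ and $\Pi'=\mathbf 1v(KL)^{\mathsf T}$.

(a) Take $b=8$, and consider the vector $u=GDz$. By (2), $\|u\|\le1$. Since $Lu=D(z-u)$ and $KD\le sI$, we have $\|KLu\|\le2s$. With $\zeta=v(KL)^{\mathsf T}u$ this gives

$$
\|u-\zeta\mathbf 1\|=\|Z'KLu\|\le2s\|Z'\| .
$$

Further, $z-u=GLz=\lambda Gz$. By (2),

$$
\sum_iv_id_i|z_i-u_i|\le|\lambda|\,v^{\mathsf T}DG\mathbf 1=|\lambda| .
$$

Recall that $d_i=8\omega\gamma_i$, $\gamma_i\le3$ and $|\lambda|/\omega\to1$. The last two inequalities therefore yield

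$$
\sum_iv_i\gamma_i|z_i-\zeta|\le\frac18+o(1)+6s\|Z'\| . \tag{15}
$$

A disc of radius $1/2$ covers at most one sixth of the unit circle. Since $|\zeta|\le1$, item 2 of Lemma 5 shows that the nodes with $|z_i-\zeta|\le1/2$ have total $v$-mass at most $1/6+o(1)$. By (11), the left side of (15) is then at least

$$
\frac12\Big(1-\frac36\Big)-o(1)=\frac14-o(1).
$$

By (12), $s\le(8+o(1))/(\pi cN)$. Hence

$$
\|Z'\|\ge(1-o(1))\,\frac{\pi cN}{384}. \tag{16}
$$

Suppose that $\|e^{-t_0KL}-\Pi'\|\le1/2$ for some $t_0\le cN/400$. The norm of $e^{-tKL}-\Pi'$ is always at most $2$, and it is at most $2^{-l}$ for $t\ge lt_0$, $l=1,2,\dots$ Integration gives $\|Z'\|\le3t_0\le3cN/400$. This contradicts (16) for large $N$, and (14) is proved.

If $S$ diagonalizes $KL$, then $\|e^{-tKL}-\Pi'\|\le\|S\|\,\|S^{-1}\|\,e^{-t}$. Taking $t=cN/400$ proves the rest of (a).

(b) Here $N^2\alpha\to2\pi^2$. For fixed $b$, (12) gives $s\le(2\pi b+o(1))/N$. Since $|(s+\mu_j)^{-1}-\mu_j^{-1}|\le s$ and $Ns^2\to0$, inequality (13) gives

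$$
2\pi b-1-o(1)\le(2\pi b+o(1))\,\frac{T(KL)}N .
$$

As $b$ is arbitrary, $\liminf T(KL)/N\ge1$. Finally, $|\mu_j|\ge1$ implies

$$
\sum_j|1-\mu_j^{-1}|^2\le2(N-1)-2T(KL)\le o(N). \qquad∎
$$

Part (a) has a direct meaning for the agent $\dot x=x+u$. Its deviation from the consensus trajectory is $e^t(e^{-tKL}-\Pi')x(0)$. Suppose that the hypotheses of (a) hold and $1<r(KL)\le2$. Then for some initial state of unit norm the deviation reaches $\frac12e^{cN/800}$, although it eventually tends to zero.

## 4 Examples

### 4.1 Cycle digraph

The unit weighted directed cycle has $r(L)=2\sin^2(\pi/N)$. Take $K=\operatorname{diag}(\eta,1,\dots,1)$ and let $\eta\to0$. Then $KL$ tends to the Laplace matrix of a directed path. Its only nonzero eigenvalue is $1$, with a single Jordan block of size $N-1$. So $r(KL)\to1$ while $\bar k_p\le1$, which proves the left inequality in (9).

The same example shows that the Corollary needs its instability assumption. For the double integrator of [1], an eigenvalue $\mu$ is admissible when $s^2+\mu s+\mu$ is Hurwitz. For any $t>0$, the gains $t(\eta,1,\dots,1)$ therefore achieve consensus if $\eta$ is small enough. An identical gain has to exceed $\frac12\cot^2(\pi/N)$ by [1, Theorem 3].

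### 4.2 Digraph with one weakly coupled agent

Fix $0<p\le1$. We construct strongly connected weighted digraphs with a real slowest mode, and gains, such that

$$
\sigma_p(L,K)=(p+o(1))\,\frac{N^{1+1/p}}{\log N}. \tag{17}
$$

For $p=1$ this shows that the order in Theorem 1 is exact. For $p<1$ it shows that the saving has no quadratic bound.

Number the nodes $0,1,\dots,n$, where $n=N-1$. Let $0<\varepsilon<1$, $q=1-\varepsilon$ and $\beta>0$. Define $L_\beta$ by the following arcs:

- $(j,j-1)$ of weight $1$, for $1\le j\le n-1$;
- $(n,n-1)$ of weight $\beta$;
- $(0,j)$ of weight $\varepsilon q^j$, for $1\le j\le n-1$;
- $(0,n)$ of weight $q^n$.

The weights of the arcs leaving node $0$ sum to $q$. Put $x=1-\lambda$ and eliminate nodes $1,\dots,n$. This gives

$$
\det(L_\beta-\lambda I)=(\beta-\lambda)\Big(x^n-\varepsilon\sum_{j=0}^{n-1}q^jx^{n-1-j}\Big)-\beta q^n .
$$

Summing the geometric progression, we obtain

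$$
(\varepsilon-\lambda)\det(L_\beta-\lambda I)=\lambda\big[(\lambda-\beta)(1-\lambda)^n-(\varepsilon-\beta)q^n\big]. \tag{18}
$$

In particular, all nonzero eigenvalues of $L_\varepsilon$ equal $1$.

Choose

$$
k=(N\log N)^{1/p},\qquad q^n=\frac1{k\log N},\qquad \beta=\frac\varepsilon k,
$$

and take $L=L_\beta$, $K=\operatorname{diag}(1,\dots,1,k)$. Then $KL=L_\varepsilon$, so $r(KL)=1$. Also

$$
\varepsilon\sim\frac{\log N}{pN},\qquad n\beta\to0,\qquad \bar k_p\sim kN^{-1/p}.
$$

For large $N$, equation (18) shows that the nonzero eigenvalues of $L$ in the half-plane $\operatorname{Re}\lambda\le2\beta$ are exactly the fixed points there of

$$
F(\lambda)=\beta+(\varepsilon-\beta)q^n(1-\lambda)^{-n}.
$$

On this half-plane, uniformly, $|F(\lambda)-\beta|\le(1+o(1))\beta/\log N$ and $|F'(\lambda)|=o(1)$. So $F$ is a contraction of the half-plane into itself. Its unique fixed point is real by symmetry and equals $(1+o(1))\beta$.

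Hence $r(L)=m(L)\sim\varepsilon/k$. Therefore $\sigma_p\sim N^{1/p}/\varepsilon$, which is (17).

### 4.3 Separate gains on arcs

It matters that each agent has a single gain. Consider the path on four nodes with arcs in both directions. Let $w_{21}=w_{34}=h$, and let the other four weights equal $1$. On vectors $(a,b,-b,-a)$ the Laplace matrix acts as

$$
\begin{pmatrix}1&-1\\-h&h+2\end{pmatrix}.
$$

This matrix has determinant $2$ and trace $h+3$, so $r(L)\to0$ as $h\to\infty$. Multiplying the two heavy arcs by $1/h$ gives the unit weighted path, for which $r=2-\sqrt2$. Thus, with separate gains on arcs, the saving is unbounded already for $N=4$.

## 5 Reference remarks

The model, the region $\mathcal K_r$, its extremal point and the Jordan block observation are from [1]. The link between optimal synchronization and nondiagonalizable Laplace matrices is due to Nishikawa and Motter [5], and the path in Section 4.1 is one of their optimal networks. The effect of Jordan block size on transients is studied in [7].

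Lemma 2 uses the classical relation between Kemeny's constant and hitting times [9]. Convex polygons were brought into this subject by Dmitriev and Dynkin [12]; the connection with the Brocard angle is explained in [13]. Ohga, Ito and Kolchinsky [14] applied the isoperimetric inequality to oscillations of Markov chains. The polygon in Lemma 4 has the numbers $v_iz_i$ as its edges, which produces the factor $\sum_i\xi_i^2$. The appearance of a sum of squares is analogous to the variance bound of Aldous and Shepp [15].

Mehta and Schulman [16] showed that a doubly stochastic matrix can have all nontrivial eigenvalues equal to zero and still have polynomially small edge expansion. They also bounded this discrepancy by a factor of order $N$. Lemma 3 and the matrix $L_\varepsilon$ concern a related phenomenon, with no restriction on the stationary distribution.

## 6 Conclusions

On weighted digraphs with a directed spanning tree, nonidentical gains reduce the cost of the passification condition by a factor of at most $(1+o(1))N^2/(2\pi^2)$. This holds for the total, Euclidean and maximal gain, and the directed cycle attains the factor asymptotically. When the slowest mode is real, the exact order for the total gain is $N^2/\log N$. In large networks, a saving of order $N^2$ always comes with a transient lasting at least a constant multiple of $N/r(KL)$.

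The exact value of $\Gamma_N$ for a given $N$, the size of the $o(1)$ term, and the best constant in Theorem 1 are not determined here.
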